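\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\setA}{\mathcal{A}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\MSW}{\mathrm{MSW}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\ELR}{\mathrm{ELR}}

\title{\bf Short Proofs of Efficiency Loss Bounds\\ for Auctions with Finitely Many Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abhishek and Hajek proved that a revenue optimal auction for independent, binary valued, single-parameter buyers loses at most a fraction $(r-1)/(2r-1)$ of the maximum social welfare. Here the feasible sets of winners are downward closed, and $r$ bounds the ratio of a buyer's high value to his low value. We derive this theorem from one pointwise inequality and two auctions with fixed prices. The proof needs neither virtual valuations nor independence. The same method gives the sharp bound when each buyer has at most $K$ values, which answers a question of theirs. We also shorten the proof of their worst case formula for selling one item to i.i.d.\ buyers with a monopoly reserve price. That rule is revenue optimal for regular priors. We show that the formula does not bound the loss of optimal auctions for irregular priors.
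\end{abstract}

\section{Introduction}
A seller who maximizes revenue, as in Myerson's auction \cite{Myerson}, sometimes withholds an item or gives it to a buyer who does not value it most. Abhishek and Hajek \cite{AH} measure the cost of this by the \emph{efficiency loss ratio} (ELR), the fraction of the maximum expected welfare that is forgone. Their main theorem \cite[Proposition 3]{AH} says that for binary valued buyers, no number of buyers and no downward closed constraint makes the worst case ELR larger than it is for a single buyer.

Their proof bounds welfare from below by revenue, and we keep this step. They then delete from an efficient allocation the buyers with nonpositive virtual valuations and evaluate the result by Myerson's revenue formula. Monotonicity of the efficient allocation reduces the claim to a one buyer inequality, which is checked in two cases. Related comparisons of revenue with welfare also start from an efficient auction. Dhangwatnotai, Roughgarden, and Yan \cite{DRY} analyze VCG with lazy reserve prices for monotone hazard rate priors. Kleinberg and Yuan \cite{KY} extend this to hyper-regular priors, using virtual valuations and a weighted Chebyshev inequality. Lazy reserves are used in \cite{ADMW,GPT} to transfer one buyer pricing guarantees to many buyers.

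We use a more primitive auction. The seller names one price for each buyer and serves the most profitable feasible set of those who accept. This is a single-price clock auction in the sense of Feldman, Gkatzelis, Gravin, and Schoepflin \cite{FGGS}, who also split welfare into a low and a high part; auctions with one-bit bids were studied earlier in \cite{BNS}. Its revenue can be read off directly, so no revenue formula, VCG payment, or monotonicity argument is required. The sum $\sum_i(1-x^{i-1}/x^i)$ that arises for more than two values is the constant of Ball and Queyranne \cite{BQ} from revenue management; see \cite{MST} for its use in pricing.

Our contributions are as follows. First, we prove the main theorem of \cite{AH} by noting that the maximum welfare is at most the revenue at the low prices plus $1-1/r$ times the revenue at the high prices. Second, we show that one buyer remains the worst case when each buyer has at most $K$ positive values within a factor $r$ of one another. This is posed as an open problem in \cite[Section 6]{AH}. Both results hold for any downward closed constraint and allow correlated values. Third, we reprove the formula and bounds of \cite[Propositions 6--8]{AH} for one item and i.i.d.\ buyers, with one substitution in place of four lemmas. These concern the rule that sells to a highest bidder subject to the monopoly reserve price, and we show that they fail for revenue optimal auctions with irregular priors. We do not revisit the supplementary bounds of \cite[Propositions 4, 5, and 9]{AH}.

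Section \ref{sec:model} fixes the model, and Section \ref{sec:prelim} describes the auction used in our proofs. Section \ref{sec:elr} states the results, which are discussed in Section \ref{sec:disc} and collected in Section \ref{sec:concl}. The propositions are proved in the appendices. The whole proof of the main theorem consists of \eqref{eq:ir}, \eqref{eq:price}, and Appendix \ref{app:binary}.

\section{Model, Definitions, and Notation}\label{sec:model}
There are $N$ risk neutral buyers with quasilinear payoffs. Buyer $n$ has a private value $X_n$ for winning, drawn from a finite set of positive numbers, each of positive probability. The joint distribution of $\mathbf X=(X_1,\dots,X_N)$ is commonly known. We assume independence only where we say so. The sets of buyers who can win together form a nonempty collection $\setA$. It is \emph{downward closed}: every subset of a member is a member.

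An auction maps each vector $\mathbf v$ of reported values to a possibly random winning set in $\setA$ and to payments. Let $Q_n(\mathbf v)$ be the probability that buyer $n$ wins and $M_n(\mathbf v)$ his expected payment. The auction is \emph{incentive compatible} (IC) if truthful reporting is a Bayes-Nash equilibrium. It is \emph{individually rational} (IR) if $\E[Q_n(\mathbf X)X_n-M_n(\mathbf X)\mid X_n]\ge0$ for every $n$. Let $R^*$ be the largest revenue $\E[\sum_nM_n(\mathbf X)]$ of an IC and IR auction. An IC and IR auction with this revenue is \emph{optimal}.

The realized social welfare, the maximum social welfare, and the efficiency loss ratio are
\[
\SW=\E\Big[\sum_nQ_n(\mathbf X)X_n\Big],\qquad
\MSW=\E\Big[\max_{A\in\setA}\sum_{n\in A}X_n\Big],\qquad
\ELR=1-\frac{\SW}{\MSW}.
\]
Averaging and summing the IR constraints shows that welfare is at least revenue. Hence every optimal auction satisfies
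\begin{equation}\label{eq:ir}
\ELR\le1-\frac{R^*}{\MSW}.
\end{equation}
Throughout, $r>1$ is real and $K\ge2$ is an integer.

\section{Preliminaries on Single-Price Auctions}\label{sec:prelim}
Fix positive prices $\rho_1,\dots,\rho_N$, and say that buyer $n$ \emph{accepts} if he reports at least $\rho_n$. Among the feasible sets of accepting buyers, serve one with the largest total price, breaking ties by a fixed order on $\setA$. Each winner pays his price, and the others pay nothing.

A report matters only through whether it accepts. Declining gives buyer $n$ payoff $0$, while accepting gives him either $0$ or $X_n-\rho_n$. It is therefore best to accept exactly when $X_n\ge\rho_n$, so the auction is IC and IR. By downward closure, the accepting members of any $A\in\setA$ form a feasible set. Thus, for every choice of prices,
\begin{equation}\label{eq:price}
\E\Big[\max_{A\in\setA}\sum_{n\in A}\rho_n\ind{X_n\ge\rho_n}\Big]\le R^*.
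\end{equation}

\section{Bounds on the Efficiency Loss}\label{sec:elr}
Our benchmark is the loss that a single buyer can cause. Define
\[
\gamma=\gamma(r,K)=(K-1)\big(1-r^{-1/(K-1)}\big).
\]
The following is the extremal prior of \cite{AH}, perturbed so that the optimal allocation is unique.

\begin{example}\label{ex:one}
Fix $0<\epsilon<1$. One buyer, who may be served, has values $x^i=r^{(i-1)/(K-1)}$ for $1\le i\le K$, with $\Prob[X\ge x^i]=(x^i)^{\epsilon-1}$. Let $q_i$ and $m_i$ be his winning probability and payment at $x^i$, and put $x^0=q_0=m_0=0$. IR at $x^1$ and IC between adjacent values give $m_i-m_{i-1}\le(q_i-q_{i-1})x^i$. So the revenue satisfies
\[
\sum_{i=1}^K(m_i-m_{i-1})\Prob[X\ge x^i]
\le\sum_{i=1}^K(q_i-q_{i-1})(x^i)^\epsilon
=q_Kr^\epsilon-\sum_{i<K}q_i\big((x^{i+1})^\epsilon-(x^i)^\epsilon\big).
\]
The price $r$ earns $r^\epsilon$. Hence an optimal auction sells exactly when $X=r$, and $\SW=r^\epsilon$. As $\epsilon\to0$, we have $\MSW=\sum_i(x^i-x^{i-1})(x^i)^{\epsilon-1}\to1+\gamma$, so $\ELR\to\gamma/(1+\gamma)$. For $K=2$ this limit is $(r-1)/(2r-1)$.
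\end{example}

\subsection{Auctions with binary valued buyers}
The next statement contains the main theorem of \cite{AH}. It also contains the stronger form proved in their appendix, which allows any tie-breaking and bounds the ratio of values separately for each buyer.

\begin{proposition}\label{prop:binary}
Let $\setA$ be downward closed. Suppose that $X_n\in\{L_n,H_n\}$, where $0<L_n\le H_n\le rL_n$, for every $n$. Then, for any joint distribution, $\MSW\le(2-1/r)R^*$, and every optimal auction satisfies
\[
\ELR\le\frac{r-1}{2r-1}<\frac12.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:binary}.
\end{proof}

\subsection{Auctions with at most $K$ values per buyer}
With more values, we choose each buyer's price separately.

\begin{proposition}\label{prop:K}
Let $\setA$ be downward closed. Suppose that each buyer has at most $K$ possible values, all positive, and that his largest value is at most $r$ times his smallest. Then, for any joint distribution, $\MSW\le(1+\gamma)R^*$, and every optimal auction satisfies
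\[
\ELR\le\frac{\gamma}{1+\gamma}.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:K}.
\end{proof}

By Example \ref{ex:one}, a single buyer approaches the bounds in both propositions.

\subsection{Single item auctions with i.i.d.\ buyers and a reserve price}\label{sec:iid}
Now let there be one item and $N$ i.i.d.\ buyers with values $0<x^1<\dots<x^K\le rx^1$. Let $t$ be the largest index maximizing $x^i\,\Prob[X_1\ge x^i]$. The \emph{reserve rule} gives the item to a highest bidder if his bid is at least $x^t$, and otherwise withholds it. Equal bids are ranked in a fixed order. Let $\eta(r,K,N)$ be the supremum of the ELR of this rule over all such priors. This is the quantity computed in \cite[Section 4.2]{AH}.

The prior is \emph{regular} if the virtual valuation
\begin{equation}\label{eq:w}
w(x^i)=\frac{x^i\,\Prob[X_1\ge x^i]-x^{i+1}\,\Prob[X_1\ge x^{i+1}]}{\Prob[X_1=x^i]}\quad(i<K),\qquad w(x^K)=x^K,
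\end{equation}
is nondecreasing. In that case the reserve rule is an optimal allocation rule (see Section \ref{sec:disc}). Put
\[
a=1-\frac1r,\qquad
g=\sum_{j=0}^{N-1}a^j=\frac{r^N-(r-1)^N}{r^{N-1}},\qquad
\Gamma(\mathbf s)=\sum_{i=1}^{K-1}\frac{s_i^N-s_{i-1}^N}{1-s_{i-1}},
\]
and let $\gamma^*=\gamma^*(r,K,N)$ be the maximum of $\Gamma$ over $0=s_0\le s_1\le\dots\le s_{K-1}=a$. By continuity, $\gamma^*$ is also the supremum over strictly increasing sequences. It is therefore the value of the program in \cite[Proposition 6]{AH}, written in cumulative probabilities.

\begin{proposition}\label{prop:iid}
For one item and $N$ i.i.d.\ buyers, the worst case ELR of the reserve rule is
\[
\eta(r,K,N)=\frac{\gamma^*}{g+\gamma^*}.
\]
The supremum over regular priors alone is the same.
\end{proposition}
\begin{proof}
See Appendix \ref{app:iid}.
\end{proof}

The explicit results of \cite[Corollary 1, Propositions 7 and 8]{AH} follow on substituting the next estimates into this formula.

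\begin{corollary}\label{cor:iid}
We have $\gamma^*(r,2,N)=a^N$ and $\gamma^*(r,K,1)=\gamma(r,K)$. In general, with $F(y)=N\sum_{j\ge N}y^j/j$,
\[
F\Big(\frac{K-2}{K-1}\,a\Big)\le\gamma^*(r,K,N)\le F(a).
\]
\end{corollary}
\begin{proof}
For $K=2$, the only term of $\Gamma$ is $a^N$. For $N=1$, the $i$th term is $1-(1-s_i)/(1-s_{i-1})$. These $K-1$ ratios have product $1/r$. By the arithmetic-geometric mean inequality, their sum is least when they are equal, which gives $\gamma(r,K)$.

The general bounds come from the integral comparison of \cite{AH}. The function $f(s)=Ns^{N-1}/(1-s)$ is increasing on $[0,1)$, and $\int_0^yf=F(y)$. The $i$th term of $\Gamma$ lies between $(s_i-s_{i-1})f(s_{i-1})$ and $\int_{s_{i-1}}^{s_i}f$. Summing gives the upper bound. For equally spaced $s_i$, each term with $i\ge2$ is at least $\int_{s_{i-2}}^{s_{i-1}}f$, so $\Gamma(\mathbf s)\ge F(s_{K-2})$.
\end{proof}

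\section{Discussion}\label{sec:disc}
The comments below use the finite support form of Myerson's theorem \cite{Myerson,Elkind}, which plays no part in the proofs of the propositions. Suppose the values are independent, let $q_n(x)=\E[Q_n(\mathbf X)\mid X_n=x]$, and define $w_n$ from buyer $n$'s prior as in \eqref{eq:w}. An allocation rule admits IC and IR payments if and only if every $q_n$ is nondecreasing. Its largest revenue is then $\sum_n\E[q_n(X_n)w_n(X_n)]$.

\begin{enumerate}
\item[(a)] \emph{On regular priors}: If $w$ is nondecreasing, \eqref{eq:w} shows that $x^t$ is the first value with positive virtual valuation. The reserve rule then maximizes $\sum_nQ_n(\mathbf v)w(v_n)$ for each $\mathbf v$, and its $q_n$ are nondecreasing. It is therefore optimal.

\item[(b)] \emph{On irregular priors}: In \cite{AH} the reserve rule is treated as optimal for all priors, by breaking ties between ironed virtual valuations in favor of the higher value. Such tie-breaking can lose revenue, and Proposition \ref{prop:iid} does not extend to optimal auctions with irregular priors.

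To see this, take one item and $N\ge7$ i.i.d.\ buyers. Give the values $1,2,3$ the probabilities $1-3/N$, $1/N$, $2/N$. Then $w(1)=(N-6)/(N-3)>0=w(2)$. Suppose an optimal auction had $q_n(1)<q_n(2)$. Whenever buyer $n$ reports $1$ or $2$, replace his report by a fresh draw from the prior conditioned on $\{1,2\}$. This replaces $q_n(1)$ and $q_n(2)$ by their weighted mean and leaves all the other $q_m(x)$ unchanged. Monotonicity is preserved and the attainable revenue increases, a contradiction.

So $q_n(1)=q_n(2)$ for all $n$. Since $(1-3/N)\sum_nq_n(1)\le1$, the item goes to a buyer of value $2$ with probability at most $1/(N-3)$. At least one unit of welfare is lost whenever the highest value is $2$ and no such buyer wins. As $\MSW\le3$, every optimal auction has
\[
\ELR\ge\frac13\Big[\Big(1-\frac2N\Big)^N-\Big(1-\frac3N\Big)^N-\frac1{N-3}\Big]
\longrightarrow\frac{e^{-2}-e^{-3}}3>0.
\]
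In contrast, $\eta(3,3,N)\le F(2/3)\le3(2/3)^N\to0$. Propositions \ref{prop:binary} and \ref{prop:K} are unaffected, since they apply to every optimal auction without regularity.
\end{enumerate}

\section{Conclusions}\label{sec:concl}
The main theorem of \cite{AH} uses only two properties of an optimal auction: it is individually rational, and it earns at least as much as any single-price auction. The same two properties give the sharp bound for $K$ values. Table \ref{tab:summary} collects the results. We have not determined the exact worst case loss of optimal single item auctions for $N\ge2$ i.i.d.\ buyers when irregular priors are allowed.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Setting} & \textbf{Auction} & \textbf{Worst case ELR}\\ \hline
Two values per buyer & optimal & $(r-1)/(2r-1)$\\ \hline
At most $K$ values per buyer & optimal & $\gamma/(1+\gamma)$\\ \hline
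One item, $N$ i.i.d.\ buyers, $K$ values & reserve rule & $\gamma^*/(g+\gamma^*)$\\ \hline
\end{tabular}
\caption{Each buyer's values are positive and within a factor $r$ of one another. In the first two rows, the worst case is over all $N$, all downward closed $\setA$, and all joint distributions.}
\label{tab:summary}
\end{table}

\appendix
\section{Proof of Proposition \ref{prop:binary}}\label{app:binary}
Since $H_n-L_n\le(1-1/r)H_n$, we have
\[
X_n\le L_n+(1-1/r)\,H_n\ind{X_n\ge H_n}.
\]
Sum over $n\in A$, maximize over $A\in\setA$, and take expectations:
\[
\MSW\le\max_{A\in\setA}\sum_{n\in A}L_n
+\Big(1-\frac1r\Big)\E\Big[\max_{A\in\setA}\sum_{n\in A}H_n\ind{X_n\ge H_n}\Big]
\le\Big(2-\frac1r\Big)R^*.
\]
The last step is \eqref{eq:price}, once with the prices $L_n$ and once with the prices $H_n$. By \eqref{eq:ir}, $\ELR\le1-r/(2r-1)=(r-1)/(2r-1)$. \qed

\section{Proof of Proposition \ref{prop:K}}\label{app:K}
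For each $\mathbf X$, choose any $W\in\setA$ maximizing $\sum_{n\in W}X_n$, and put $Y_n=X_n\ind{n\in W}$. Fix $n$. List buyer $n$'s values as $x^1\le\dots\le x^K$, repeating the largest if necessary, and put $x^0=0$. Let $R_n=\max_{1\le i\le K}x^i\,\Prob[Y_n\ge x^i]$, and let $\rho_n$ be a value attaining this maximum. Then
\[
\E[Y_n]=\sum_{i=1}^K(x^i-x^{i-1})\Prob[Y_n\ge x^i]
\le R_n\Big(K-\sum_{i=2}^K\frac{x^{i-1}}{x^i}\Big)\le(1+\gamma)R_n.
\]
The last step is the arithmetic-geometric mean inequality for $K-1$ ratios whose product is $x^1/x^K\ge1/r$. Summing over $n$ and using \eqref{eq:price},
\[
\frac{\MSW}{1+\gamma}\le\sum_nR_n=\E\Big[\sum_{n\in W}\rho_n\ind{X_n\ge\rho_n}\Big]\le R^*.
\]
The bound on the ELR follows from \eqref{eq:ir}. \qed

\section{Proof of Proposition \ref{prop:iid}}\label{app:iid}
The truncation, equal revenue, and rescaling ideas are those of \cite[Lemmas 1--4]{AH}. We carry them out in a single substitution.

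Write $\theta_i=\Prob[X_1\le x^i]$ and $\theta_0=0$. The welfare lost and the welfare realized by the reserve rule are
\[
D=\sum_{i<t}(\theta_i^N-\theta_{i-1}^N)x^i,\qquad
\SW=\sum_{i\ge t}(\theta_i^N-\theta_{i-1}^N)x^i.
\]
If $t=1$, nothing is lost. Otherwise put $b=\theta_{t-1}>0$, and scale the values so that $x^t(1-b)=1$. By the choice of $t$, we have $x^i\le1/(1-\theta_{i-1})$ for all $i$. In particular, $1/(1-b)=x^t\le rx^1\le r$, so $\lambda=a/b\ge1$.

Set $s_i=\min\{\lambda\theta_i,a\}$ for $0\le i\le K-1$. This sequence is nondecreasing from $0$ to $a$, and $s_i=\lambda\theta_i\ge\theta_i$ for $i<t$. Therefore
\begin{align*}
\lambda^ND&=\sum_{i<t}(s_i^N-s_{i-1}^N)x^i\le\Gamma(\mathbf s)\le\gamma^*,\\
\lambda^N\SW&\ge\lambda^Nx^t(1-b^N)=\lambda^N\sum_{j=0}^{N-1}b^j\ge\sum_{j=0}^{N-1}(\lambda b)^j=g.
\end{align*}
Hence $\ELR=D/(\SW+D)\le\gamma^*/(g+\gamma^*)$.

Conversely, given $0=s_0<\dots<s_{K-1}=a$, take $\theta_i=s_i$ for $i<K$, $\theta_K=1$, and $x^i=1/(1-s_{i-1})$. The values run from $1$ to $r$, and $x^i\,\Prob[X_1\ge x^i]=1$ for every $i$. So $t=K$, $D=\Gamma(\mathbf s)$, and $\SW=r(1-a^N)=g$. The virtual valuations are $0,\dots,0,r$, so this prior is regular. Taking the supremum over $\mathbf s$ proves both assertions. \qed

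\end{document}
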